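# Inverting the Leverage Score Distribution: Unknown Signs, Constant Noise, and Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

For $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, let $\sigma(x)$ be the vector of leverage scores of $\mathrm{diag}(Ax-b)^{-1}A$. Li, Song, Wang, Yin and Yu asked how to recover $x$ from $\sigma(x)$, and analyzed a regularized surrogate. We solve the recovery problem itself, with no regularizer, no warm start, and no knowledge of the signs of $Ax-b$.

First, for every integer pair $(A,b)$, a polynomial time algorithm inverts $\sigma$ at all but an exponentially small fraction of parameters, and we characterize when the preimage is unique. Second, under a checkable spectral condition that does not depend on the dimension, a smoothed parameter can be approximately recovered even when its leverage score distribution is corrupted in total variation. For balanced designs with $n=O(d)$, constant corruption is tolerated. Hence $O(d)$ sampled row indices suffice, which is optimal.

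The second result rests on a recovery theorem for real phase retrieval from arbitrary deterministic expanding frames at constant oversampling. Its main ingredient is a noncommutative Khintchine inequality in which a convex penalty replaces the logarithm of the dimension.

## 1 Introduction

Leverage scores are the standard sampling probabilities of randomized linear algebra. Many algorithms compute them after dividing each row by its slack at a point $x$. An observer who sees the scores, or only the rows sampled from them, may then learn something about $x$. Li, Song, Wang, Yin and Yu [LSW+24] turned this concern into the following problem.

**Definition 1.1** (Inverting leverage score problem). Let $A\in\mathbb R^{n\times d}$ have rank $d$ and no zero row, and let $b\in\mathbb R^n$. We call $(A,b)$ the *design*. Put $s(x):=Ax-b$. If $s(x)$ has no zero entry, let $\sigma(x)\in\mathbb R^n$ be the diagonal of the orthogonal projection onto the column space of $\mathrm{diag}(s(x))^{-1}A$. Given the design and an approximation $\tilde\sigma$ of $\sigma(x)$, find $x$.

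The guarantees in [LSW+24] concern a squared loss plus a quadratic regularizer, whose minimizer need not be a preimage. They leave open whether $x$ is determined by its scores, whether it can be found efficiently, and whether sampling leaks it.

**Challenge and Contribution.** The scores depend only on $|s(x)|$. Passing from scores to these magnitudes is the convex frame scaling problem [Bar98, DR24, JLT25]. Passing from magnitudes to $x$ is real phase retrieval, whose general guarantees assume random measurement vectors. Here the measurement vectors are the rows of a given data matrix. We therefore allow a deterministic design and put all the randomness in $x$.

**Our Result.** The first theorem covers every design.

**Theorem 1.2** (Main result, informal version of Theorem E.1). *For every integer design, and all but an exponentially small fraction of the points $x$ in any cube, a preimage of $\sigma(x)$ can be computed in polynomial time from polynomially many bits of $\sigma(x)$. A polynomial time test on the design decides whether this preimage is almost always unique or almost never unique.*

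A sampler reveals far less than polynomially many bits per score. For that regime, let $P$ be the orthogonal projection onto the column space of $[A,b]$ and let $w_i:=P_{ii}$. Let $\lambda$ be the second eigenvalue of the Markov chain with transition probabilities $P_{ij}^2/w_i$.

**Theorem 1.3** (Main result, informal version of Theorem E.2). *Fix $\epsilon\in(0,1/2]$. Suppose $\lambda\le c/\log^2(1/\epsilon)$, $d$ is large, and $x$ is smoothed. Then a polynomial time algorithm recovers the line through $Ax-b$ within angle $O(\epsilon)$, given any distribution within total variation distance $(\epsilon\min_iw_i)^{C}$ of $\sigma(x)/d$. If $\min_iw_i=\Omega(1)$, then $O_\epsilon(d)$ samples from $\sigma(x)/d$ suffice.*

The sign recovery step is a general statement about phase retrieval.

**Theorem 1.4** (Informal version of Theorem D.4). *Take any real tight frame with second eigenvalue $\lambda\le c$, and a Gaussian or smoothed signal. From magnitudes with adversarial relative error $\eta$, a convex program recovers the signal, up to sign, with relative squared error $O(\eta+e^{-c/\sqrt\lambda})$.*

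For example, $k$ mutually unbiased bases of $\mathbb R^m$ have $w_i=\lambda=1/k$. They exist explicitly when $m$ is a power of four and $k\le m/2+1$ [CCKS97]. So any $O(\log^2(1/\epsilon))$ such bases give error $\epsilon$, whatever the dimension.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the trace norm, and $\circ$ for the entrywise product. Scalar functions act on vectors entrywise, $t_+:=\max(t,0)$, and $\mathrm{sgn}(0):=1$. The column space of $A$ is $\mathrm{col}(A)$. The constants $c,C>0$, and those in $O(\cdot)$, may change between lines. They depend only on the smoothing parameter $K$ of Definition 4.3.

**Roadmap.** Section 2 discusses earlier work and Section 3 explains the proofs. Section 4 sets up the model and the algorithms. Section 5 concludes. The appendix contains the formal theorems and their proofs.

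## 2 Related Work

**Leverage Scores and Frame Scaling.** Barthe [Bar98] introduced the convex objective for finding row weights with prescribed leverage scores. Strongly polynomial algorithms appear in [DTK23, DR24]. Jambulapati, Li and Tian [JLT25] give an almost linear time algorithm for well-conditioned inputs and prove stability of the Hessian. Spectral gap conditions of the kind we use come from the analysis of scaling in [KLR19]. These works recover weights and do not address signs.

**Phase Retrieval.** Lifting and dual certificates come from PhaseLift [CSV13], which needs $O(m)$ Gaussian measurements in dimension $m$ [CL14]. Our program is an amplitude version, related to [WdM15], with one extra constraint. For random coded diffraction patterns, see [CLS15] and the recent optimal rate of [HL26]. Specially constructed deterministic measurements have dedicated algorithms [PYB13]. Dudeja and Bakhshizadeh [DB22] analyze linearized message passing for Gaussian signals and randomly subsampled Hadamard matrices, starting from an informative point.

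We know of no published recovery guarantee for arbitrary deterministic frames under a dimension-free, checkable condition. Placing the randomness in the signal follows the example of sparse recovery [CP09].

**Lattice Methods.** Lattice reduction solves Gaussian phase retrieval with exponentially small noise [AHSS17, SZB21]. Closest to Theorem 1.2 is the work of Connelly, Gortler and Theran [CGT20]. They recover random points on a line from the edge lengths of a fixed graph, by finding the signed cycle space as a space of integer relations. Our sign recovery in Theorem 1.2 applies their idea, which descends from [LO85], to an arbitrary integer matrix.

**Matrix Concentration.** The noncommutative Khintchine inequality loses a factor $\sqrt{\log m}$. Intrinsic freeness removes it when crossing terms are small [BBvH23, BKN+26]. For sparse random graphs, it can be removed by regularizing the matrix [LLV17]. Lemma C.2 is in the spirit of both approaches, but only requires the crossing term to have a convex quadratic upper bound.

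## 3 Technique Overview

**From Scores to Magnitudes.** In logarithmic weights, the Jacobian of the score map is a graph Laplacian. A clipping argument shows that two weight vectors with nearby scores differ by a vector of small Laplacian energy. The weights $s_i^{-2}$ are heavy tailed, but their extreme values cause only a low-rank perturbation. This gives a stability bound with no loss in the dimension.

**Recovering Signs at High Precision.** Every integer vector orthogonal to $\mathrm{col}[A,b]$ gives, after a change of signs, an integer relation among the magnitudes. For most $x$ there are no other short relations. Lattice reduction finds these relations, and they reveal the signs.

**A Certificate Without Independence.** Write the measurements of a signal $z$ as $g_i=\langle u_i,z\rangle$. We use the certificate $M=\sum_iw_iT_i(g_i)u_iu_i^\top$, where $T_i$ reproduces cubic polynomials at zero. We would like $Mz=0$, and $M$ to be close to the identity on $z^\perp$. The $g_i$ are dependent, and the usual spectral norm bound loses a logarithm. We only test $M$ against positive semidefinite matrices whose measurements have bounded second moment. For those matrices, Lemma C.2 removes the logarithm.

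**Controlling the Residual $Mz$.** Almost all frame coefficients of $Mz$ are small, so it suffices to bound the measured error in $\ell_1$. Positive semidefiniteness forces the error in coordinate $i$ to have the sign of $g_i$, up to noise. Its $\ell_1$ norm is therefore essentially a linear functional, which a second certificate controls.

## 4 Problem Formulation

The *graph* of a subspace of $\mathbb R^n$ joins $i$ and $j$ when entry $(i,j)$ of its orthogonal projection is nonzero. A diagonal matrix preserves the subspace exactly when it commutes with the projection, that is, when it is constant on the components of this graph.

**Definition 4.1** (Identifiable design). The *blocks* of $A$ are the components $E\subseteq[n]$ of the graph of $\mathrm{col}(A)$. The design is *identifiable* if, for every block, $b_E\notin\mathrm{col}(A_E)$ and the graph of $\mathrm{col}[A_E,b_E]$ is connected. The subscript $E$ selects rows.

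**Definition 4.2** (Frame). A *frame* in $\mathbb R^m$, $m\ge2$, consists of unit vectors $u_i$ and weights $w_i>0$ with $\sum_{i=1}^nw_iu_iu_i^\top=I$. Let $U$ have rows $u_i^\top$. For $a,a'\in\mathbb R^n$ and symmetric $X$, define

$$\langle a,a'\rangle_w:=\sum_iw_ia_ia'_i,\qquad \|a\|_w^2:=\langle a,a\rangle_w,\qquad \|a\|_{w,1}:=\sum_iw_i|a_i|,\qquad \bar a:=\frac1m\sum_iw_ia_i,$$

$$U^*a:=\sum_iw_ia_iu_i,\qquad (\mathcal AX)_i:=u_i^\top Xu_i,\qquad \mathcal A^*a:=\sum_iw_ia_iu_iu_i^\top .$$

Let $\lambda$ be the second largest eigenvalue of the stochastic matrix $Q_{ij}:=w_j\langle u_i,u_j\rangle^2$, and let $\theta:=\sqrt\lambda$. The *mass* of a set of indices is the sum of its weights. The total mass is $m$.

If $[A,b]$ has rank $m=d+1$, its frame is obtained by writing an orthonormal basis of $\mathrm{col}[A,b]$ as $\mathrm{diag}(w)^{1/2}U$. This gives the $w$ and $\lambda$ of Section 1.

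**Definition 4.3** (Smoothed parameter). A *$K$-smoothed signal* is $z=z_0+\xi$, where $\xi\sim N(0,I_m)$ and $z_0$ is any vector with $\|Uz_0\|_\infty\le K$. The corresponding *$K$-smoothed parameter* is the almost surely unique $x$ for which $s(x)$ is parallel to $\mathrm{diag}(w)^{1/2}Uz$. The algorithm knows $K$ but not $z_0$.

Thus we perturb the homogeneous coordinates of a base point whose slacks are at most $K$ standard deviations of the perturbation. If $z_0=0$, the line through $s(x)$ is uniformly distributed in $\mathrm{col}[A,b]$.

**Definition 4.4** (Convex program). Given $y\in\mathbb R^n_{\ge0}$, consider

$$\text{minimize }\ \|\sqrt{\mathcal AX}-y\|_w\quad\text{subject to}\quad X\succeq0,\quad \|\mathcal AX\|_w\le 2(K+3)^2\,\frac{\mathrm{tr}X}{\sqrt m}.\tag{1}$$

The feasible set is a convex cone with $I$ in its interior, and the squared objective is convex.

We measure error by the angle between slack vectors. The next claim converts it into parameter error.

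**Claim 4.5.** *Let $b_\perp$ be the component of $b$ orthogonal to $\mathrm{col}(A)$, and let $\varrho:=\|s(x)\|/\|b_\perp\|$. If $\sin\angle(s(\hat x),s(x))\le\epsilon\le1/(2\varrho)$, then $\|A(\hat x-x)\|\le3\epsilon\varrho\|s(x)\|$.*

*Proof.* Let $ks(\hat x)$ be the projection of $s(x)$ onto the line through $s(\hat x)$. Comparing components along $b_\perp$ gives $|k-1|\le\epsilon\varrho\le 1/2$. Hence $\|s(\hat x)\|\le2\|s(x)\|$, and the triangle inequality gives the claim. ∎

**Algorithm 1** (High precision inversion).
1. On each block of $A$, compute $|s(x)|$ up to scale using Lemma B.1.
2. Find the short integer relations among these magnitudes, and read off the signs.
3. Fix the scale on each block and solve a linear system for $x$.

**Algorithm 2** (Robust inversion, with parameter $\epsilon$).
1. Compute $t'$ from $\tilde\sigma$ using Lemma B.1, and set $y_i:=e^{-t'_i/2}/\sqrt{w_i}$.
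2. Divide $y$ by its $w$-weighted median, then replace $y_i$ by $\min(y_i,\epsilon^{-2})$.
3. Solve (1) within $\epsilon^2\sqrt m$, and let $\hat z$ be a top eigenvector of the solution.
4. Return $\hat x$ with $s(\hat x)$ parallel to $\mathrm{diag}(w)^{1/2}U\hat z$. If none exists, perturb $\hat z$ slightly first.

Convex programs are solved by the ellipsoid method, and irrational quantities are computed to polynomially many bits.

## 5 Conclusion

Accurate leverage scores can be inverted in polynomial time for every design and most parameters. For balanced expanding designs, a sample of linear size already reveals the line through the slack vector.

The results have limits. Theorem 1.2 needs high precision. Theorem 1.3 needs a small constant $\lambda$, has an error floor, and has large exponents that we have not optimized. It determines $x$ itself only to the extent given by Claim 4.5. We do not know whether a polynomial time algorithm can remove the floor $e^{-c/\sqrt\lambda}$, and we treat only real frames.

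---

# Appendix

**Roadmap.** Section A collects standard facts. Section B studies the map from weights to scores. Section C proves two concentration inequalities. Section D builds the certificates and proves the phase retrieval theorem. Section E proves the inversion theorems.

## A Preliminary

**Fact A.1.** *Every frame satisfies the following.*

- **Part 1.** $\|Uv\|_w=\|v\|$, $\ \|U^*a\|\le\|a\|_w$, $\ \|\mathcal A^*a\|\le\|a\|_\infty$, *and* $\mathrm{tr}X\le\sqrt m\|\mathcal AX\|_w$.
- **Part 2.** $\|\mathcal A^*a\|_F\le\|a\|_w$. *Moreover, $\mathcal A^*a-\bar aI$ is traceless and has Frobenius norm at most $\theta\|a\|_w$.*
- **Part 3.** $1/m\le\theta^2\le1$.

*Proof.* Part 1 follows from $\mathcal A^*\mathbf 1=I$ and Cauchy–Schwarz.

For Part 2, note that $\|\mathcal A^*a\|_F^2=\langle a,Qa\rangle_w$. So $Q$ is positive semidefinite for this inner product, with top eigenvector $\mathbf 1$ and eigenvalue 1. Apply the identity to $a$ and to $a-\bar a\mathbf 1$.

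For Part 3, $Q=\mathcal A\mathcal A^*$ has trace $m$ and rank at most $m(m+1)/2$. Hence $\lambda\ge2/(m+2)\ge1/m$. ∎

**Fact A.2** (Gaussian inequalities [Led01, Pis86]). *Let $\xi,\gamma$ be independent standard Gaussian vectors.*

- **Part 1** (Poincaré). *For a Lipschitz map $V$, $\ \mathbb E\|V(\xi)-\mathbb EV\|^2\le\mathbb E\|\nabla V\|_F^2$.*
- **Part 2** (Concentration). *If $F$ is 1-Lipschitz, then $\Pr[F(\xi)>\mathbb EF+t]\le e^{-t^2/2}$. If $\Pr[\xi\in\Omega]\ge1/2$, then $\Pr[\mathrm{dist}(\xi,\Omega)>t]\le e^{-t^2/2}$.*
- **Part 3** (Maurey–Pisier). *Let $F$ be a smooth matrix-valued map with polynomially bounded derivative, and let $\Lambda\geq0$ be convex. Then*
$$\mathbb E\Lambda(F(\xi)-\mathbb EF)\le\mathbb E\Lambda\Big(\frac\pi2\sum_l\gamma_l\,\partial_lF(\xi)\Big).$$

**Fact A.3** ([LLL82, Proposition 1.12]). *For an integer lattice of rank $n$, one can compute in polynomial time a basis with the following property. If the lattice contains $q$ independent vectors of norm at most $H$, then the first $q$ basis vectors have norm at most $2^{n/2}H$.*

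## B From Scores to Weights

For $t\in\mathbb R^n$, let $P_t$ be the orthogonal projection onto $\mathrm{col}(\mathrm{diag}(e^{t/2})A)$, and let $\tau(t)$ be its diagonal. Then $\sigma(x)=\tau(-\log s(x)^2)$, and adding a constant to $t$ does not change $\tau$.

The function $f(t):=\log\det(A^\top\mathrm{diag}(e^t)A)$ has gradient $\tau(t)$ and Hessian $L_t:=\mathrm{diag}(\tau(t))-P_t\circ P_t$. With $N_t(\psi):=(I-P_t)\,\mathrm{diag}(\psi)P_t$, we have

$$\psi^\top L_t\psi'=\sum_{i<j}(P_t)_{ij}^2(\psi_i-\psi_j)(\psi'_i-\psi'_j),\qquad \psi^\top L_t\psi=\|N_t(\psi)\|_F^2\le d\|\psi\|_\infty^2.\tag{2}$$

**Lemma B.1.** *Let $t,t'\in\mathbb R^n$. Then we have:*

- **Part 1.** *With $D:=\mathrm{diag}(e^{(t'-t)/2})$, $\ N_t(\psi)=(I-P_t)D^{-1}N_{t'}(\psi)DP_t$.*
- **Part 2.** *Let $a\in\mathbb R$, and let $\psi$ be $t'-t-a\mathbf 1$ clipped entrywise to $[-1,1]$. Then $\|N_t(\psi)\|_F^2\le e^2\|\tau(t')-\tau(t)\|_1$.*
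- **Part 3.** *Suppose $\|t\|_\infty\le R$ and $\|\tilde\sigma-\tau(t)\|_1\le\eta d$. From $A,\tilde\sigma,R,\eta$ one can compute a vector $t'$ with $\|\tau(t')-\tau(t)\|_1\le4\eta d$. The time is polynomial in the input size, $R$, and $\log(1/\eta)$.*

*Proof.* **Proof of Part 1.** The matrix $D$ maps the range of $P_t$ onto that of $P_{t'}$. So $P_{t'}DP_t=DP_t$ and $(I-P_t)D^{-1}P_{t'}=0$. The identity follows because $D$ commutes with $\mathrm{diag}(\psi)$.

**Proof of Part 2.** Let $\psi':=t'-t-a\mathbf 1-\psi$. Both $\psi_i$ and $\psi'_i$ are nondecreasing functions of $t'_i-t_i$. We have

$$\langle\tau(t')-\tau(t),\psi\rangle=\int_0^1\psi^\top L_{t+v\psi}\psi\,dv+\int_0^1\psi^\top L_{t+\psi+v\psi'}\psi'\,dv\ \ge\ e^{-2}\|N_t(\psi)\|_F^2,$$

where Part 1 bounds the first integrand, and the second is nonnegative by (2). Now use $\|\psi\|_\infty\le1$.

**Proof of Part 3.** Let $F(v):=f(v)-\langle\tilde\sigma,v\rangle+2\eta d\|v\|_\infty$. Convexity of $f$ gives
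$$F(v)-F(t)\ge\eta d(\|v\|_\infty-3\|t\|_\infty).$$
So $F$ has a global minimizer in $[-3R,3R]^n$. The ellipsoid method finds $t'$ with $F(t')\le\min F+\eta^2d/2$.

Suppose $\|\tau(t')-\tilde\sigma\|_1>3\eta d$. By (2), the step $-\eta\,\mathrm{sgn}(\tau(t')-\tilde\sigma)$ would decrease $F$ by more than $(3-\frac12-2)\eta^2d$, a contradiction. The triangle inequality finishes the proof. ∎

## C Dimension-Free Concentration

### C.1 Sums of Bounded Functions

The next lemma allows discontinuous functions, because we will apply it to the sign function. The proof combines Stein's equation with a Gaussian change of variables, as in [Ram74].

**Lemma C.1.** *If we have:*
- *A frame, a unit vector $u\in\mathbb R^m$, and $\epsilon\in(0,1]$.*
- *Measurable functions $\phi_j:\mathbb R\to[-1,1]$ with $\mathbb E[\phi_j(\gamma)\gamma^k]=0$ for $k=0,1,2$, where $\gamma\sim N(0,1)$.*
- *$R:=\sum_jw_j\langle u,u_j\rangle\phi_j(\langle u_j,\xi\rangle)$, where $\xi\sim N(0,I_m)$.*

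*Then $\mathbb E(|R|-\epsilon)_+^2\le Ce^{-c\epsilon^2/\theta}$.*

*Proof.* **Step 1: a bound that uses only $\mathbb E\phi_j=0$.** Define
$$\chi_j(t):=e^{t^2/2}\int_t^\infty\phi_j(v)e^{-v^2/2}dv=-e^{t^2/2}\int_{-\infty}^t\phi_j(v)e^{-v^2/2}dv .$$
Gaussian tail bounds give $|\chi_j(t)|\le\min(2,1/|t|)$. Also $\chi_j'=t\chi_j-\phi_j$ almost everywhere, so $|\chi'_j|\le2$. Let
$$V(\xi):=\sum_jw_j\langle u,u_j\rangle\chi_j(\langle u_j,\xi\rangle)u_j .$$
Then $R=\langle\xi,V\rangle-\mathrm{div}V$. Moreover $\nabla V=\mathcal A^*a$, where $a_j=\langle u,u_j\rangle\chi'_j(\langle u_j,\xi\rangle)$. We have $\|a\|_w\le2$ and $|\bar a|\le2/\sqrt m$. By Fact A.1,

$$\|V\|\le2,\qquad\|\nabla V\|_F\le2,\qquad\|\nabla V\|\le4\theta,\qquad\|\nabla V\|_F^2\le4\theta^2+\frac{(\mathrm{div}V)^2}m.\tag{3}$$

For $|s|\le1/(8\theta)$, the map $\xi\mapsto\xi-sV(\xi)$ is a bi-Lipschitz bijection. Changing variables in the Gaussian integral gives
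$$\mathbb E\big[\det(I-s\nabla V)\,e^{s\langle\xi,V\rangle-s^2\|V\|^2/2}\big]=1.$$
Put $N:=\|V\|^2+\|\nabla V\|_F^2\le8$. Since $\nabla V$ is symmetric and $\log(1-v)\ge-v-v^2$ for $|v|\le1/2$, we obtain

$$\mathbb Ee^{sR-s^2N}\le1\qquad\text{for }|s|\le1/(8\theta).\tag{4}$$

In particular, $\mathbb ER^4\le C$, and $\Pr[|R|>t]\le2e^{-t^2/32}$ for $0\le t\le2/\theta$.

**Step 2: $N$ is usually $O(\theta)$.** Integration by parts gives $\mathbb E\chi_j=\mathbb E[\gamma\phi_j]=0$ and $\mathbb E\chi'_j=\frac12\mathbb E[\gamma^2\phi_j]=0$.

The variable $\frac12\mathrm{div}V$ has the same form as $R$, with the centered functions $\chi'_j/2$. By Step 1, $|\mathrm{div}V|\le\theta^{-1/2}$ except with probability $2e^{-c/\theta}$. In that case (3) and $1/m\le\theta^2$ give $\|\nabla V\|_F^2\le5\theta$. It follows that $\mathbb E\|\nabla V\|_F^2\le C\theta$.

Since $\mathbb EV=0$, the Poincaré inequality gives $\mathbb E\|V\|^2\le C\theta$. The function $\|V\|$ is $4\theta$-Lipschitz. Hence $\Pr[N>C_1\theta]\le3e^{-c/\theta}$ for some constant $C_1\ge4$.

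**Step 3.** Using (4) with $s=\pm\epsilon/(2C_1\theta)$ gives $\Pr[|R|>\epsilon]\le5e^{-c\epsilon^2/\theta}$. Cauchy–Schwarz and $\mathbb ER^4\le C$ complete the proof. ∎

### C.2 A Penalized Noncommutative Khintchine Inequality

**Lemma C.2.** *If we have:*
- *Symmetric $m\times m$ matrices $G_l$ with $\sum_lG_l^2\preceq vI$, where $v>0$.*
- *A positive semidefinite quadratic form $\Gamma$ on symmetric matrices, with $\sum_l\mathrm{tr}(G_lXG_lX)\le\Gamma(X)$ for all $X\succeq0$.*
- *$G:=\sum_l\gamma_lG_l$, where the $\gamma_l$ are independent standard Gaussians.*

*Then for every $t>0$,*
$$\mathbb E\sup_{X\succeq0}\big[\langle G,X\rangle-\Gamma(X)-2t\,\mathrm{tr}X\big]\le m\log\frac1{1-e^{-t^2/v}}.$$

*Proof.* We may assume that $\Gamma$ is positive definite. Otherwise, add $\delta\|X\|_F^2$ to it and let $\delta\downarrow0$ by monotone convergence.

Let $\beta:=t/v$. We regularize with the Bose–Einstein entropy:
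$$\Phi(X):=\mathrm{tr}\,\varphi(X/\beta),\qquad\varphi(y):=(1+y)\log(1+y)-y\log y\ge0 .$$
Let $X=X(\gamma)$ maximize the strongly concave function
$$J(X):=\langle G,X\rangle-\Gamma(X)-2t\,\mathrm{tr}X+\Phi(X)$$
over $X\succeq0$. Since $\Phi\ge0$, it suffices to bound $\mathbb EJ(X)$.

The maximizer is Lipschitz in $\gamma$, and it is positive definite because $\varphi'(0+)=\infty$. Differentiating the optimality condition gives
$$\partial_lX=(\nabla^2\Gamma-\nabla^2\Phi)^{-1}G_l .$$

We have $\nabla\Phi(X)=\beta^{-1}\log(I+\beta X^{-1})$. Work in an eigenbasis of $X$, with eigenvalues $x_a$. The operator $-\nabla^2\Phi$ multiplies entry $(a,b)$ by the divided difference
$$\frac1{\beta(x_a-x_b)}\log\frac{x_a(x_b+\beta)}{x_b(x_a+\beta)},$$
understood as a limit if $x_a=x_b$. Its reciprocal is the logarithmic mean of $x_a(x_b+\beta)$ and $x_b(x_a+\beta)$. This is at most their arithmetic mean, $x_ax_b+\beta(x_a+x_b)/2$. Therefore

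$$\mathbb E\langle G,X\rangle=\sum_l\mathbb E\langle G_l,\partial_lX\rangle\le\sum_l\mathbb E\big[\mathrm{tr}(G_lXG_lX)+\beta\,\mathrm{tr}(G_l^2X)\big]\le\mathbb E[\Gamma(X)+t\,\mathrm{tr}X],$$

where the first step is Gaussian integration by parts, the second uses $\nabla^2\Gamma\succeq0$ and the comparison of means, and the third uses the hypotheses. We conclude that
$$\mathbb EJ(X)\le\mathbb E[\Phi(X)-t\,\mathrm{tr}X]\le m\max_{y\ge0}\big(\varphi(y)-\beta ty\big)=-m\log(1-e^{-\beta t}).\qquad∎$$

## D Recovering the Signs

Throughout this section, $z=z_0+\xi$ is a $K$-smoothed signal, $g:=Uz$, and $a:=Uz_0$. Thus $g_i\sim N(a_i,1)$ with $|a_i|\le K$. We assume that $\theta$ is below a small constant. By Fact A.1, $m$ is then large.

### D.1 The Certificates

**Lemma D.1.** *There are a constant $C_0\ge1$ and smooth functions $T_i,F_i:\mathbb R\to\mathbb R$ with the following properties.*

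- **Part 1.** *The functions $T_i,T_i',T_i'',T_i''',tT_i(t),F_i$ and $tF_i(t)$ are bounded by $C_0$ in absolute value.*
- **Part 2.** *$\mathbb E[T_i(g_i)q(g_i)]=q(0)$ for every polynomial $q$ of degree at most 3.*
- **Part 3.** *$\mathbb E[(\mathrm{sgn}(g_i)-g_iF_i(g_i))q(g_i)]=0$ for every polynomial $q$ of degree at most 2.*

*Proof.* Fix a nonzero smooth function $\omega\ge0$ supported in $[1,2]$. On polynomials of degree at most 3, the bilinear forms $\mathbb E[(\omega q_1q_2)(g_i)]$ and $\mathbb E[g_i\,(\omega q_1q_2)(g_i)]$ are positive definite, uniformly over $|a_i|\le K$. So Parts 2 and 3 can be met by taking $T_i$ to be $\omega$ times a cubic, and $F_i$ to be $\omega$ times a quadratic, with bounded coefficients. ∎

Write $T(g)$ for the vector $(T_i(g_i))_i$, and similarly for the other functions. Define
$$M:=\mathcal A^*T(g),\qquad r:=Mz=U^*(g\circ T(g)),\qquad r':=U^*(\mathrm{sgn}(g)-g\circ F(g)).$$
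Part 2 and integration by parts give
$$\mathbb ET_i(g_i)=1,\qquad\mathbb ET'_i(g_i)=-a_i,\qquad\mathbb ET''_i(g_i)=a_i^2-1.\tag{5}$$
With $\kappa:=\|z_0\|^2/m-1$, so that $|\kappa|\le C$, we compare $M$ with
$$M_0:=I-\frac1m(z_0\xi^\top+\xi z_0^\top)+\frac\kappa m(\xi\xi^\top-I).$$

**Lemma D.2.** *Let*
$$\Lambda(G):=\sup\{\langle G,X\rangle-0.1\,\mathrm{tr}X\ :\ X\succeq0,\ \|\mathcal AX\|_w\le\sqrt m\}.$$
*Then $\mathbb E\Lambda(M_0-M)\le Ce^{-c/\theta}m$.*

*Proof.* The function $\Lambda$ is convex and nonnegative, and $\mathbb E[M_0-M]=0$. By Part 3 of Fact A.2, it suffices to bound $\mathbb E\Lambda(G)$, where $G=\sum_l\gamma_lG_l$ and
$$G_l:=\frac\pi2\Big[\frac1m(qe_l^\top+e_lq^\top)-\mathcal A^*(\alpha\circ Ue_l)\Big],\qquad q:=\kappa\xi-z_0,\qquad\alpha:=T'(g).$$

**Step 1: a typical event for $\xi$.** Let $\zeta:=U^*\alpha-q$. By (5), $\mathbb E\zeta=0$. Its Jacobian is $\mathcal A^*T''(g)-\kappa I$, which has spectral norm at most $C$.

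The weighted average $\overline{T''(g)}$ has mean $\kappa$ by (5), and it is $C/\sqrt m$-Lipschitz in $\xi$. Two uses of the Poincaré inequality, together with Fact A.1, give
$$\mathbb E\|\zeta\|^2\le C\theta^2m+m\,\mathrm{Var}\big(\overline{T''(g)}\big)\le C\theta^2m .$$
Since $\theta m\ge1/\theta$, concentration shows that, except with probability $2e^{-c/\theta}$,
$$\|\zeta\|\le C\sqrt{\theta m}\qquad\text{and}\qquad\|\xi\|\le2\sqrt m .$$
Fix such a $\xi$. Then $\|q\|\le C\sqrt m$.

**Step 2: the variance.** For a unit vector $v$, the matrix with columns $\frac2\pi G_lv$ is
$$\frac1m\big(qv^\top+\langle q,v\rangle I\big)-\mathcal A^*(\alpha\circ Uv).$$
The weighted average of $\alpha\circ Uv$ is $\langle q+\zeta,v\rangle/m$. By Fact A.1, the displayed matrix has Frobenius norm at most
$$C_0\theta+\|\zeta\|/\sqrt m+\|q\|/m\le C\sqrt\theta .$$
Hence $\sum_lG_l^2\preceq C\theta I$.

**Step 3: the crossing term.** Let $X\succeq0$. Then $\mathrm{tr}(G_lXG_lX)=\|X^{1/2}G_lX^{1/2}\|_F^2$, so we may bound the parts of $G_l$ separately. First,
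$$\sum_l\|X^{1/2}\mathcal A^*(\alpha\circ Ue_l)X^{1/2}\|_F^2=\sum_{i,j}w_iw_j\alpha_i\alpha_j\langle u_i,u_j\rangle(u_i^\top Xu_j)^2=\langle P,H\rangle .$$
Here $P_{ij}=\sqrt{w_iw_j}\langle u_i,u_j\rangle$ is an orthogonal projection. The matrix $H_{ij}:=\sqrt{w_iw_j}\alpha_i\alpha_j(u_i^\top Xu_j)^2$ is positive semidefinite by the Schur product theorem. Thus $\langle P,H\rangle\le\mathrm{tr}H\le C_0^2\|\mathcal AX\|_w^2$. Second,
$$\frac1{m^2}\sum_l\|X^{1/2}qe_l^\top X^{1/2}\|_F^2=\frac{(q^\top Xq)\,\mathrm{tr}X}{m^2}\le\frac{C(\mathrm{tr}X)^2}m\le C\|\mathcal AX\|_w^2 .$$
So Lemma C.2 applies with $\Gamma(X)=C\|\mathcal AX\|_w^2$.

**Step 4: conclusion.** Take $t=0.05$, and let $\mathcal S$ be the supremum in Lemma C.2. Then $\mathbb E_\gamma\mathcal S\le e^{-c/\theta}m$. Testing $\mathcal S$ on $\rho X$ shows that $\Lambda(G)\le\mathcal S/\rho+C\rho m$ for every $\rho>0$. Choosing $\rho=e^{-c/(2\theta)}$ gives the required bound for typical $\xi$.

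For every $\xi$, Fact A.1 gives $\Lambda(G)\le C\|\gamma\|(\sqrt m+\|\xi\|)$. By Cauchy–Schwarz, the atypical $\xi$ contribute at most $Ce^{-c/\theta}m$. ∎

**Lemma D.3.** *There is $c>0$ such that, with $\delta:=e^{-c/\theta}$, the following hold together with probability at least $1-\delta$.*

- **Part 1.** *$m/2\le\|z\|^2\le Cm$, and $zz^\top$ is feasible for (1).*
- **Part 2.** *For every $W\succeq0$,*
$$\langle M,W\rangle\ge0.8\,\mathrm{tr}W-\frac{z^\top Wz}{\|z\|^2}-\delta\sqrt m\,\|\mathcal AW\|_w .$$
- **Part 3.** *For every $h\in\mathbb R^m$,*
$$\max(|\langle r,h\rangle|,|\langle r',h\rangle|)\le\frac{\|Uh\|_{w,1}}{10C_0}+\delta\sqrt m\,\|h\| .$$

*Proof.* **Proof of Part 1.** Except with probability $Ce^{-cm}$,
$$\|\xi\|\le2\sqrt m\qquad\text{and}\qquad\big|\|z\|^2/m-(\kappa+2)\big|\le1/50.\tag{6}$$
Since $\kappa+2\ge1$, this gives the bounds on $\|z\|$.

The function $(\sum_iw_i\langle u_i,\xi\rangle^4)^{1/4}$ is 1-Lipschitz and has mean at most $(3m)^{1/4}$. So, except with probability $e^{-\sqrt m/2}\le e^{-1/(2\theta)}$, we have $\|g^2\|_w\le(K+3)^2\sqrt m$. This gives feasibility.

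**Proof of Part 2.** Let $J:=I-z\xi^\top/m$. Applying $J$ does not change the component of a vector orthogonal to $z$. Hence $J^\top J\succeq I-zz^\top/\|z\|^2$. Expanding the product gives
$$M_0-J^\top J=\Big(\kappa+2-\frac{\|z\|^2}m\Big)\frac{\xi\xi^\top}m-\frac\kappa mI .$$
By (6), this has norm at most $0.1$. By Lemma D.2 and Markov's inequality, $\Lambda(M_0-M)\le\delta m$ except with probability $\delta/4$, if $c$ is small enough. Rescaling $W$ so that $\|\mathcal AW\|_w=\sqrt m$ gives the claim.

**Proof of Part 3.** By Lemma D.1, both $g_iT_i(g_i)$ and $\mathrm{sgn}(g_i)-g_iF_i(g_i)$ are bounded by $2C_0$ and orthogonal to quadratics in $\langle u_i,\xi\rangle$. Put $\epsilon_0:=1/(10C_0)$. Apply Lemma C.1 to these functions divided by $2C_0$, with $u=u_i$, and sum with weights $w_i$. This gives
$$\mathbb E\|(|Ur|-\epsilon_0)_+\|_w^2\le Ce^{-c'/\theta}m,$$
and the same bound for $r'$. By Markov's inequality, both norms are at most $\delta\sqrt m$ except with probability $\delta/4$. Finally,
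$$|\langle r,h\rangle|=|\langle Ur,Uh\rangle_w|\le\epsilon_0\|Uh\|_{w,1}+\|(|Ur|-\epsilon_0)_+\|_w\|h\|,$$
and likewise for $r'$. ∎

### D.2 Phase Retrieval from an Expanding Frame

**Theorem D.4** (Formal version of Theorem 1.4). *If we have:*
- *A frame in $\mathbb R^m$ with $\lambda\le c$, and a $K$-smoothed signal $z$.*
- *A number $\eta$ with $e^{-c/\sqrt\lambda}\le\eta\le1$.*

*Then the following holds with probability at least $1-\min(\eta,e^{-\eta^2m/2})$. For every $y\ge0$ with $\|y-|Uz|\|_w\le\eta\sqrt m$, every feasible $X$ within $\eta\sqrt m$ of the optimal value of (1) satisfies*
$$\|X-zz^\top\|_*\le C\sqrt\eta\,m .$$

*Proof.* Let $\Omega$ be the set of signals satisfying Lemma D.3. We may assume $\delta\le\min(\eta,1/2)$. We first prove the following statement:

$$z\in\Omega,\quad X\text{ feasible},\quad\|\sqrt{\mathcal AX}-|g|\|_w\le5\eta\sqrt m\quad\Longrightarrow\quad\|X-zz^\top\|_*\le C\sqrt\eta\,m.\tag{7}$$

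**Step 1: decomposing $X$.** Let $e:=\sqrt{\mathcal AX}-|g|$. Then $\mathrm{tr}X=O(m)$, and Cauchy–Schwarz gives $\|\mathcal AX-g^2\|_{w,1}=O(\eta m)$.

Let $v:=Xz/\sqrt{z^\top Xz}$, or $v:=0$ if $Xz=0$. Then $Z:=X-vv^\top\succeq0$, $Zz=0$, and $\langle v,z\rangle\ge0$. Put
$$h:=z-v,\qquad p:=Uh,\qquad W:=hh^\top+Z,\qquad\Delta:=\mathrm{tr}W .$$
We have $X-zz^\top=W-zh^\top-hz^\top$. Pairing this with $I=\mathcal A^*\mathbf 1$ and with $M=\mathcal A^*T(g)$ gives
$$\Delta=2\langle z,h\rangle+O(\eta m),\qquad\langle M,W\rangle=2\langle r,h\rangle+O(\eta m).\tag{8}$$

**Step 2: the first certificate.** By (8) and $\langle v,z\rangle\ge0$, we have $-O(\eta m)\le\langle z,h\rangle\le\|z\|^2$. Hence
$$\frac{z^\top Wz}{\|z\|^2}=\frac{\langle z,h\rangle^2}{\|z\|^2}\le\frac\Delta2+O(\eta m).$$
Also $W\preceq2X+2zz^\top$. So $\|h\|=O(\sqrt m)$, and feasibility gives $\|\mathcal AW\|_w=O(\sqrt m)$. Therefore
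$$0.3\Delta\le2\langle r,h\rangle+O(\eta m)\le\frac{\|p\|_{w,1}}{5C_0}+O(\eta m),\tag{9}$$
where the first step uses (8) and Part 2 of Lemma D.3, and the second uses Part 3.

**Step 3: the second certificate.** Since $Z\succeq0$, we have $|\langle u_i,v\rangle|\le|g_i|+e_i$. Thus $\mathrm{sgn}(g_i)p_i\ge-|e_i|$, and
$$|p_i|\le\mathrm{sgn}(g_i)p_i+2|e_i|.\tag{10}$$
Summing (10) with weights $w_i|g_i|$ gives
$$\|g\circ p\|_{w,1}\le\langle z,h\rangle+O(\eta m)\le\Delta/2+O(\eta m).$$
Summing (10) with weights $w_i$ gives
$$\|p\|_{w,1}\le\langle r',h\rangle+\langle F(g),g\circ p\rangle_w+O(\eta m)\le\tfrac12\|p\|_{w,1}+\tfrac12C_0\Delta+O(\eta m).$$
So $\|p\|_{w,1}\le C_0\Delta+O(\eta m)$. Substituting in (9) yields $0.3\Delta\le0.2\Delta+O(\eta m)$, so $\Delta=O(\eta m)$. Since $\|X-zz^\top\|_*\le\Delta+2\|z\|\sqrt\Delta$, this proves (7).

**Step 4: the probability.** By Lemma D.3 and Part 2 of Fact A.2, with the stated probability there is $z'\in\Omega$ with $\|z-z'\|\le\eta\sqrt m$. Then $\|y-|Uz'|\|_w\le2\eta\sqrt m$. Since $z'z'^\top$ is feasible, the objective at $X$ is at most $3\eta\sqrt m$. So (7) applies to $z'$ and $X$. Finally, $\|zz^\top-z'z'^\top\|_*=O(\eta m)$. ∎

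## E Main Theorems

### E.1 Every Design, at High Precision

**Theorem E.1** (Formal version of Theorem 1.2). *There is a polynomial $N(n,L)$ with the following property. If we have:*
- *A design with integer entries of absolute value at most $2^L$.*
- *A point $x$ drawn uniformly from an axis-parallel cube of side at least $2^{-L}$ in $[-2^L,2^L]^d$. The algorithm does not know the cube.*

*Then we have:*
- **Part 1.** *With probability at least $1-2^{-L}$, the following holds for every $\tilde\sigma$ with $\|\tilde\sigma-\sigma(x)\|_1\le2^{-N}$. Algorithm 1 returns, in polynomial time, a point within $2^{-L}$ of some $x'$ with $\sigma(x')=\sigma(x)$. If the design is identifiable, then $x'=x$.*
- **Part 2.** *If the design is identifiable, almost every $x\in\mathbb R^d$ is the only preimage of $\sigma(x)$. Otherwise, almost every $x$ shares its scores with another point.*

*Proof.* The space $\mathrm{col}(A)$ is the direct sum of the spaces $\mathrm{col}(A_E)$ over the blocks. So $x\mapsto(s(x)_E)_E$ is a bijection onto $\prod_E(\mathrm{col}(A_E)-b_E)$, and $\sigma(x)_E$ depends only on $s(x)_E$. We can therefore treat the blocks separately. Below, "poly" means a polynomial in $n$ and $L$.

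**Proof of Part 1.** Let $H_0:=(n2^L)^{n+1}$, $H:=2^{n+1}nH_0$, and $\alpha:=2^{-2L-1}(2H+1)^{-n}$. With probability at least $1-2^{-L}$,

$$|\langle k,s(x)\rangle|\ge\alpha\quad\text{for all }k\in\mathbb Z^n\text{ with }\|k\|\le H\text{ and }[A,b]^\top k\ne0.\tag{11}$$

Indeed, if $A^\top k=0$, the inner product is a nonzero integer. Otherwise it depends on some coordinate of $x$ with slope at least 1 in absolute value, so the bound fails with probability at most $2^{L+1}\alpha$. A union bound gives (11).

Assume (11) and fix a block. Write $s$, $b$ and $B$ for $s(x)_E$, $b_E$ and $[A_E,b_E]$, and replace $A$ by a maximal independent set of columns of $A_E$.

*Magnitudes.* Taking $k=e_i$ in (11) shows that $t:=-\log s^2$ has $\|t\|_\infty\le\mathrm{poly}$. Compute $t'$ by Part 3 of Lemma B.1. Let $\psi$ be as in Part 2, with $a$ chosen so that one entry of $\psi$ vanishes.

The graph of $P_0$ is connected, and its nonzero entries have magnitude at least $2^{-\mathrm{poly}}$. By (2) and Parts 1 and 2 of Lemma B.1,
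$$\|\psi\|_\infty^2\le2^{\mathrm{poly}}\|N_0(\psi)\|_F^2\le2^{\mathrm{poly}}\|N_t(\psi)\|_F^2\le2^{\mathrm{poly}-N}.$$
For large $N$, no clipping occurs. Normalizing $e^{-t'/2}$ then gives $|s|/\|s\|$ to any desired polynomial number of bits.

*Signs.* Let $\Sigma:=\mathrm{diag}(\mathrm{sgn}(s))$ and $q:=\dim\ker B^\top$. Choose an integer $\mu=2^{\mathrm{poly}}$ larger than $2nH\|s\|/\alpha$. Compute an integer vector $Y$ within distance $n$ of $\mu|s|/\|s\|$. Consider the lattice $\{(k,\langle k,Y\rangle):k\in\mathbb Z^E\}$.

By Cramer's rule, $\ker B^\top$ has a basis of integer vectors of norm at most $H_0$. Multiplying them by $\Sigma$ gives $q$ independent lattice vectors of norm at most $2nH_0$. By Fact A.3, we find $q$ independent lattice vectors of norm at most $H$. Each of them satisfies
$$|\langle\Sigma k,s\rangle|\le2nH\|s\|/\mu<\alpha .$$
By (11), $\Sigma k\in\ker B^\top$. Thus we have found $\Sigma\ker B^\top$, and with it $\Sigma P\Sigma$, where $P$ is the projection onto $\mathrm{col}(B)$.

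Compare the signs of the entries of $\Sigma P\Sigma$ and $P$ along a spanning forest of the graph of $P$. This gives a diagonal sign matrix $\Sigma'$ such that $\Sigma'\Sigma$ commutes with $P$. So $s':=\Sigma'|s|$ lies in $\mathrm{col}(B)$, and we know $s'/\|s'\|$ to high precision.

*Scale.* If $b\in\mathrm{col}(A)$, then $s'/\|s'\|$ is already a slack vector.

Otherwise, Cramer's rule gives an integer vector $k$ with $\|k\|\le H_0$, $A^\top k=0$ and $\langle k,b\rangle\ne0$. Since $\Sigma'\Sigma k\notin\ker B^\top$, (11) gives $|\langle k,s'\rangle|\ge\alpha$. Then $-\langle k,b\rangle s'/\langle k,s'\rangle$ is a slack vector.

In both cases the new slack vector has the same scores as $s$. Assembling the blocks and solving a linear system gives $x'$. These steps amplify errors by at most $2^{\mathrm{poly}}$. For an identifiable design, $s'=\pm s$ on each block and the rescaling returns $s$, so $x'=x$.

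**Proof of Part 2.** Work again on one block. Suppose the design is identifiable and $\sigma(x')=\sigma(x)$. Lemma B.1 and connectivity show that $s(x')=\rho\Sigma s(x)$ for some $\rho>0$ and some diagonal sign matrix $\Sigma$.

The slack vectors span $\mathrm{col}(B)$. So if $\Sigma$ does not preserve $\mathrm{col}(B)$, then $\Sigma s(x)\in\mathrm{col}(B)$ only on a null set. Outside finitely many null sets we therefore have $\Sigma=\pm I$. Comparing the coefficients of $b$ gives $s(x')=s(x)$.

Conversely, suppose a block violates Definition 4.1. If $b\in\mathrm{col}(A)$, then $2s$ is another slack vector with the same scores. Otherwise, some sign matrix $\Sigma\ne\pm I$ preserves $\mathrm{col}(B)$. For almost every $x$ we have $\Sigma s\notin\mathrm{col}(A)$. A multiple of $\Sigma s$ is then a different slack vector with the same scores. ∎

### E.2 Expanding Designs, in Total Variation

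**Theorem E.2** (Formal version of Theorem 1.3). *If we have:*
- *A design with $\mathrm{rank}[A,b]=d+1$, whose frame has second eigenvalue $\lambda$ and smallest weight $w_{\min}$.*
- *A $K$-smoothed parameter $x$.*
- *$\epsilon\in(0,1/2]$ with $\lambda\le c/\log^2(1/\epsilon)$ and $d\ge\epsilon^{-C}$.*
- *$\eta:=(\epsilon w_{\min})^C$.*

*Then, with probability at least $1-\min(\epsilon,Ce^{-\eta d})$ over $x$, we have:*
- **Part 1.** *For every $\tilde\sigma$ with $\|\tilde\sigma-\sigma(x)\|_1\le\eta d$, Algorithm 2 with parameter $c\epsilon$ returns, in polynomial time, a point $\hat x$ with $\sin\angle(s(\hat x),s(x))\le\epsilon$.*
- **Part 2.** *The same guarantee holds, except with further probability $e^{-n/2}$, given only $\lceil4n/\eta^2\rceil$ independent samples from $\sigma(x)/d$.*

*Proof.* **Proof of Part 1.** We run the algorithm with a small parameter $\epsilon$ and prove error $O(\epsilon)$, assuming $m\ge\epsilon^{-8}$ and $\eta\le\epsilon^{72}w_{\min}^9$. The theorem follows by rescaling $\epsilon$.

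Let $g=Uz$ and $t_i:=-\log(w_ig_i^2)$, so that $\sigma(x)=\tau(t)$.

**Step 1: typical events.** For $\beta\in(0,1)$, let $\chi$ equal 1 on $[-\beta,\beta]$, vanish outside $[-2\beta,2\beta]$, and be linear in between. The sum $\sum_iw_i\chi(g_i)$ has mean at most $2\beta m$ and is $\sqrt m/\beta$-Lipschitz. By Markov's inequality and concentration,
$$\Pr\big[\mathrm{mass}\{i:|g_i|\le\beta\}>3\sqrt\beta\,m\big]\le\min\big(\sqrt\beta,\ e^{-\beta^3m/2}\big).$$
We use this for $\beta=10^{-3}$ and for $\beta=\beta_1:=(\epsilon^8w_{\min})^2$.

Except with probability $Ce^{-c\epsilon^4m}$, we also have
$$m/2\le\|z\|^2\le Cm,\qquad\min_i|g_i|\ge e^{-n^2},\qquad\big\|(|g|-\epsilon^{-2}/2000)_+\big\|_w\le C\epsilon^2\sqrt m.\tag{12}$$
For the last bound, the norm is 1-Lipschitz, and its mean is $O(\epsilon^2\sqrt m)$ because $(|v|-\ell)_+\le v^2/\ell$. The first two bounds give a polynomial bound on $\|t\|_\infty$, as Lemma B.1 requires.

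**Step 2: most weights are recovered.** Let $a$ be a $w$-weighted median of $t'-t$, and let $\psi$ be as in Lemma B.1. That lemma gives $\|N_t(\psi)\|_F^2\le30\eta d$ and
$$N_0(\psi)=(I-P_0)D^{-1}N_t(\psi)DP_0,\qquad D=\mathrm{diag}\big(1/(\sqrt{w_i}\,|g_i|)\big).$$

Let $\mathcal B:=\{i:|g_i|\notin[\beta_1,1/\beta_1]\}$. By Step 1, its mass is $O(\sqrt{\beta_1}m)$, so $|\mathcal B|=O(\epsilon^8m)$. Set the entries of $D$ and $D^{-1}$ indexed by $\mathcal B$ to zero. This changes the displayed product by a matrix of rank at most $2|\mathcal B|$. Since $\|N_0(\psi)\|\le1$, the Eckart–Young theorem gives
$$\|N_0(\psi)\|_F^2\le2|\mathcal B|+\beta_1^{-4}w_{\min}^{-1}\|N_t(\psi)\|_F^2=O(\epsilon^8m).$$

Zero is a weighted median of $\psi$. A mean and a median differ by at most a standard deviation, so $\|\psi\|_w^2\le2\|\psi-\bar\psi\mathbf 1\|_w^2$. Let $P$ be the projection onto $\mathrm{col}[A,b]$. Then
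$$\tfrac14\|\psi\|_w^2\le\langle\psi,(I-Q)\psi\rangle_w=\|(I-P)\,\mathrm{diag}(\psi)P\|_F^2\le(\|N_0(\psi)\|_F+2)^2=O(\epsilon^8m),\tag{13}$$
where the first step uses $\lambda\le1/2$, and the third uses that $P-P_0$ is a rank one projection.

**Step 3: the magnitudes.** Let $\tilde y_i:=e^{(a-t'_i)/2}/\sqrt{w_i}$. Whenever $|\psi_i|<1$, we have $\tilde y_i=|g_i|e^{-\psi_i/2}$.

Each of the sets $\{|\psi_i|=1\}$, $\{|g_i|\le10^{-3}\}$ and $\{|g_i|\ge C\}$ has mass at most $m/10$. So the weighted median $\nu$ of $\tilde y$ lies in $[1/2000,2C]$.

With $\ell:=\nu\epsilon^{-2}$, the vector computed by the algorithm satisfies $\nu y=\min(\tilde y,\ell)$. For every $i$,
$$|\min(\tilde y_i,\ell)-\min(|g_i|,\ell)|\le\ell|\psi_i| .$$
This is clear if $|\psi_i|=1$. Otherwise it holds because $v\mapsto\min(e^v,\ell)$ is $\ell$-Lipschitz. By (12) and (13),
$$\|\nu y-|g|\|_w\le\ell\|\psi\|_w+\|(|g|-\ell)_+\|_w=O(\epsilon^2\sqrt m).$$

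**Step 4: the signs.** Program (1) is homogeneous. So if $X$ is the computed solution, then $\nu^2X$ solves the program for $\nu y$ within $O(\epsilon^2\sqrt m)$. The hypothesis on $\lambda$ lets us apply Theorem D.4 at noise level $C\epsilon^2$. Except with probability $e^{-c\epsilon^4m}$, we get $\|\nu^2X-zz^\top\|=O(\epsilon m)$.

By the Davis–Kahan theorem, $\sin\angle(\hat z,z)=O(\epsilon)$. The map $\mathrm{diag}(w)^{1/2}U$ is an isometry, so the same bound holds for the slack vectors. The total failure probability is at most $\min(\sqrt{\beta_1},e^{-\beta_1^3m/2})+Ce^{-c\epsilon^4m}$, which gives the stated bound.

**Proof of Part 2.** The empirical distribution of $N\ge4n/\eta^2$ samples has expected $\ell_1$ error at most $\sqrt{n/N}\le\eta/2$. By the bounded differences inequality, the error exceeds $\eta$ with probability at most $e^{-N\eta^2/8}\le e^{-n/2}$. Apply Part 1 to $d$ times the empirical distribution. ∎

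**Remark E.3** (The sample size is optimal). If $w_{\min}=\Omega(1)$, then $n\le(d+1)/w_{\min}=O(d)$, and Part 2 uses $O_\epsilon(d)$ samples. For the converse, take $z_0=0$. The counts of $N$ samples form a sufficient statistic with at most $\binom{N+n}{N}$ values. Any fixed answer is within the required angle for only an $e^{-cd}$ fraction of lines. So every estimator succeeds with probability at most $\binom{N+n}Ne^{-cd}$, which tends to zero if $N=o(d)$.
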